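\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{On sampling Kaczmarz-Motzkin methods for solving large-scale holomorphic systems: global convergence and optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for nonlinear Kaczmarz methods are usually local, or rely on a tangential cone condition or on convexity. For $n$ holomorphic equations in $n$ unknowns, we propose a complex sampling Kaczmarz-Motzkin (CSKM) method that has none of these restrictions. It converges to a solution whenever the initial residual is smaller than the residual on the boundary of a compact convex constraint set, whatever the rank of the Jacobian. It stores $O(n)$ numbers and reaches residual $\eps$ in $O(\eps^{-4}\log n)$ sweeps in expectation. We then give two variants. The first treats underdetermined systems with many convex constraints. The second is accelerated and needs $O(\eps^{-3}\log(n/\eps))$ Jacobian-vector products. We prove that in high dimension every randomized first-order method needs $\Omega(\eps^{-3})$ queries, even for cubic systems. This determines the first-order complexity of the problem up to one logarithm. The problem becomes NP-hard if the boundary condition is relaxed by a fixed factor, if one equation is added, or if the unknowns are real.
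\end{abstract}

\section{Introduction}

We study the constrained system
\begin{equation}\label{problem}
f(x)=0\quad\text{subject to}\quad x\in C,
\end{equation}
where $C\subset\CC^n$ is compact and convex, and $f=(f_1,\dots,f_m)^T$ is holomorphic near $C$. Polynomial systems and complexifications of analytic models have this form. Our concern is the case in which $n$ is too large for the Jacobian $f'(x)$ to be stored or factored.

Row-action methods are designed for this case. Wang et al.~\cite{wang} analyzed a nonlinear randomized Kaczmarz method. Zhang, Bao, Li and Wang~\cite{zhang} combined it with the sampling rule of \cite{deloera} to obtain the nonlinear sampling Kaczmarz-Motzkin (NSKM) method, together with projected and accelerated variants. These analyses and related ones \cite{yuan,gower,ding} assume a tangential cone condition or a form of convexity. Such assumptions are strong. In a ball where $\nabla f_i\neq0$, the componentwise cone condition forces every level set of $f_i$ into a hyperplane. They also cannot simply be dropped. For $n=1$ the NSKM method is Newton's method, which has the attracting cycle $\{0,1\}$ for $x^3-2x+2$.

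Other approaches do not fill this gap. Perturbed gradient methods \cite{jin} find second-order stationary points of $\|f\|^2$, and these need not be solutions, as $f(x)=1-x^3$ shows at $x=0$. First- and second-order methods have been analyzed for random real systems \cite{montanari}, and a randomly relaxed Newton method converges globally for polynomials in one variable \cite{sumi}. Continuation methods for complex polynomial systems have polynomial average or smoothed complexity \cite{bc,bcl}. However, they solve a Newton system at every step, and their bounds on the number of steps grow polynomially with $n$.

In this paper we show that holomorphy can replace convexity. Let $R$ bound the diameter of $C$, and let $L$ and $M$ be Lipschitz constants of $f$ and $f'$. Suppose that $m=n$ and that $\|f\|\ge2\|f(x_0)\|$ on $\partial C$; any factor larger than $1$ will do in place of $2$. We construct a Kaczmarz-Motzkin method that converges from $x_0$ to a solution of \eqref{problem} (Theorem~\ref{thm:main}). We also determine the cost of the problem for methods that use values of $f$ and Jacobian-vector products. For small $\eps$ and $MR\le L$, the number of queries needed to reach $\|f(x)\|\le\eps$ is
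\[
O\Big(\frac{LM^2R^5}{\eps^3}\log\frac{nLR}{\eps}\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{LM^2R^5}{\eps^3}\Big)
\]
(Theorems~\ref{thm:acc} and~\ref{thm:lower}). The lower bound holds for all randomized methods with exact answers, in a dimension polynomial in $LR/\eps$. For linear equations the corresponding complexity is of order $LR/\eps$ \cite{nemirovsky}. We know of no earlier global convergence theorem for a row-action method on this class of systems, and of no earlier upper bound that is logarithmic in $n$.

Several ingredients come from earlier work. Our iterates stay near the complexification of the curve followed by the global Newton method \cite{smale}. Steps with uniformly random phases form an analytic martingale in the sense of Edgar \cite{edgar}. Walking at random in a null space and freezing the constraints that become tight is the idea of the edge walk of Lovett and Meka \cite{lovett}. Polynomial acceleration from a random start is classical \cite{kw}. The lower bound builds on chain constructions \cite{nemirovsky,carmon} and on hiding a signal in Gaussian noise \cite{simchowitz}.

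Section~\ref{sec:method} contains the basic method and its analysis, and Section~\ref{sec:variants} the two variants. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $A^*$ for the conjugate transpose, and $P_S$ for the orthogonal projection onto a subspace $S$. A \emph{row operation} evaluates one equation and its gradient and performs $O(n)$ arithmetic operations. A \emph{sweep} is $n$ row operations. The letter $c$ denotes absolute constants that may change from line to line.

\section{The complex sampling Kaczmarz-Motzkin method}\label{sec:method}

\begin{assumption}\label{ass:1}
\leavevmode
\begin{itemize}
\item[(i)] The set $C$ is compact and convex with diameter at most $R$, and $f$ is holomorphic near $C$. For $x,\tilde x\in C$ we have $\|f'(x)\|\le L$ and $\|f'(x)-f'(\tilde x)\|\le M\|x-\tilde x\|$. The starting point satisfies $x_0\in C$ and $f(x_0)\ne0$.
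\item[(ii)] We have $m=n$, and there is $\kappa\in(0,1]$ such that $\|f(x)\|\ge(1+\kappa)\|f(x_0)\|$ for all $x\in\partial C$.
\end{itemize}
\end{assumption}

The Jacobian may be singular at the starting point, at the solutions and in between.

\subsection{The CSKM method}

Let $y$ be the current residual and let $b$ be a positive multiple of $y$. We add one unknown $s\in\CC$ and try to keep the \emph{defect}
\[
e(x,s)=f(x)-y-sb
\]
small. Its Jacobian $A=[f'(x),-b]$ has more columns than rows, so it always has a null vector. Algorithm~\ref{alg:dir} approximates one by sampling Kaczmarz-Motzkin projections. Algorithm~\ref{alg:main} moves along this vector with a random phase. The rows of $A$ are recomputed when needed, so the storage is $O(n)$.

\begin{algorithm}[ht]
\caption{The sampling Kaczmarz-Motzkin direction}\label{alg:dir}
\begin{algorithmic}[1]
\Require rows $a_1,\dots,a_p$ of $A\in\CC^{p\times(n+1)}$, tolerance $\delta$, sample size $\beta\le p$
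\State Draw $v$ uniformly from the unit sphere of $\CC^{n+1}$
\Loop
\State With probability $1/p$: compute $Av$, and \Return $v/\|v\|$ if $\|Av\|\le\delta\|v\|$
\State Draw a uniformly random set of $\beta$ indices, and let $i$ maximize $|a_iv|$ over it
\State If $a_iv\neq0$, set $v=v-\dfrac{a_iv}{\|a_i\|^2}a_i^*$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The complex sampling Kaczmarz-Motzkin (CSKM) method}\label{alg:main}
\begin{algorithmic}[1]
\Require $f$, $x_0$, $\beta$, $R$, $M$, $\kappa$, $\eps$, and $k=0$
\While{$\|f(x_k)\|>\eps$}
\State Set $y=f(x_k)$, $b=\frac{\kappa y}{5R}$, $\theta=\frac{\kappa\|y\|}{80}$, $\delta=\frac{\theta}{15R}$, $h=\min\{\frac R{10},\frac{2\delta}M\}$
\State Set $(x,s)=(x_k,0)$
\While{$|s|<R$ and $\|e(x,s)\|\le\theta$}
\State Compute $v$ by Algorithm~\ref{alg:dir} with $A=[f'(x),-b]$
\State Draw $\zeta$ uniformly from the unit circle and set $(x,s)=(x,s)+h\zeta v$
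\EndWhile
\State Set $x_{k+1}=x$ if $\|f(x)\|\le\|y\|-\theta$, and $x_{k+1}=x_k$ otherwise
\State $k=k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

We call Steps 3--7 of Algorithm~\ref{alg:main} a \emph{walk}. The walk is \emph{accepted} if it passes the test in Step 8.

\subsection{Convergence analysis of the CSKM method}

The first lemma bounds the cost of a direction without any condition number.

\begin{lem}\label{lem:dir}
If $p\le n$ and $\|a_i\|\le\Lambda$ for all $i$, then the expected number of row operations in Algorithm~\ref{alg:dir} is at most $c\beta n\big(1+\Lambda^2\delta^{-2}\log2n\big)$.
\end{lem}

\begin{proof}
Let $u$ be a unit null vector of $A$, and let $v_0$ be the initial vector. The variable $|u^*v_0|^2$ has the Beta$(1,n)$ distribution, so
\begin{equation}\label{overlap}
E\log|u^*v_0|^{-2}=1+\tfrac12+\dots+\tfrac1n\le1+\log n.
\end{equation}
The projections preserve $u^*v$. Hence $\|v\|\ge|u^*v_0|$ at all times, and \eqref{overlap} bounds the expected total decrease of $\log\|v\|^2$.

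A projection decreases $\|v\|^2$ by $|a_iv|^2/\|a_i\|^2$, so it decreases $\log\|v\|^2$ by at least $|a_iv|^2/(\Lambda\|v\|)^2$. The maximum over a sample is at least its mean. Therefore the conditional expectation of $|a_iv|^2$ is at least $\|Av\|^2/p$. It follows that the expected number of passes through the loop with $\|Av\|>\delta\|v\|$ is at most $p\Lambda^2\delta^{-2}(1+\log n)$.

Each remaining pass returns with probability $1/p$, so there are at most $p$ of these in expectation. A pass costs $O(\beta)$ row operations in conditional expectation.
\end{proof}

The second lemma is where holomorphy enters. The errors of the individual steps have mean zero, so they add up in squares.

\begin{lem}\label{lem:walk}
Let Assumption~\ref{ass:1} hold, and let $x_k\in C$ satisfy $0<\|f(x_k)\|\le\|f(x_0)\|$. Suppose that each direction is a unit vector with $\|Av\|\le\delta$, chosen before $\zeta$ is drawn. Then the walk from $x_k$ stays in the interior of $C$, makes at most $9R^2/(4h^2)$ steps in expectation, and is accepted with probability at least $1/16$.
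\end{lem}

\begin{proof}
Let $z_t=(x^t,s_t)$ be the state after $t$ steps, let $e_t=e(z_t)$, and let $\tau$ be the number of steps. Suppose that $t<\tau$ and $x^t\in C$, and consider the disc $\{z_t+\omega v:|\omega|\le h\}$. At any point $z=(x,s)$ of this disc with $x\in C$, Taylor's formula gives
\begin{equation}\label{increment}
\|e(z)-e_t\|\le h\|Av\|+\tfrac12Mh^2\le2h\delta\le\theta.
\end{equation}
Since $|s|\le1.1R$ and $\|e_t\|\le\theta$, we obtain
\begin{equation}\label{level}
\|f(x)\|\le\|y\|+1.1R\|b\|+2\theta<(1+\kappa)\|y\|\le(1+\kappa)\|f(x_0)\|.
\end{equation}
Thus $x\notin\partial C$. The disc is connected, so all its $x$-components lie in the interior of $C$. By induction this holds at every step.

The functions $e$, $s$ and $s^2$ are holomorphic along each disc. By the mean value property, $e_t$, $s_t$ and $s_t^2$, stopped at $\tau$, are bounded martingales starting at zero. The stopped process $\|z_t-z_0\|^2-h^2t$ is also a martingale, and $\|z_t-z_0\|^2\le R^2+(1.1R)^2<9R^2/4$. This gives $h^2E\tau\le9R^2/4$. Martingale increments are orthogonal, so \eqref{increment} yields
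\[
E\|e_\tau\|^2\le4h^2\delta^2E\tau\le9\delta^2R^2=\theta^2/25.
\]
With probability at least $0.96$ we therefore have $\|e_\tau\|\le\theta$, and in that case $|s_\tau|\ge R$.

Put $X=\operatorname{Re}s_\tau/R\in[-1.1,1.1]$. From $Es_\tau=Es_\tau^2=0$ we get $EX=0$ and $EX^2=E|s_\tau|^2/(2R^2)\ge0.48$. Hence
\[
E\big[(X+\tfrac14)(1.1-X)\big]\le0.275-0.48=-0.205.
\]
The product is nonnegative when $X\ge-1/4$, and it is at least $-2$ otherwise. So $X<-1/4$ with probability at least $0.1025$. With probability at least $0.1025-0.04=1/16$, both $X<-1/4$ and $\|e_\tau\|\le\theta$ hold. On this event,
\[
\Big|1+\frac{\kappa s_\tau}{5R}\Big|^2\le1-\frac\kappa{10}+\frac{1.21\kappa^2}{25}\le1-\frac\kappa{20},
\]
and therefore $\|f(x^\tau)\|\le(1-\kappa/40)\|y\|+\theta=\|y\|-\theta$.
\end{proof}

The bounds below use the scale-invariant quantities
\[
P=\frac{LR}{\kappa\eps},\qquad Q=1+\frac{MR^2}{\kappa\eps}.
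\]

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:1} hold. If $0<\eps<\|f(x_0)\|$, then the CSKM method stops almost surely at a point $x_k\in C$ with $\|f(x_k)\|\le\eps$. The expected number of sweeps is at most
\[
c\,\beta\kappa^{-1}P^2Q^2\log2n.
\]
If the method is run with $\eps=0$, then almost surely it stops at, or converges to, a solution of \eqref{problem}.
\end{thm}

\begin{proof}
The residual grows by at least $\kappa\|f(x_0)\|$ between $x_0$ and $\partial C$, so $\kappa\|f(x_0)\|\le LR$. Hence $\|b\|\le L$, $\|A\|\le2L$ and $\delta\le L$. By Lemmas~\ref{lem:dir} and~\ref{lem:walk}, a walk from a point with residual norm $\rho$ costs at most
\[
W(\rho)=c\beta\Big(\frac{LR}{\kappa\rho}\Big)^2\Big(1+\frac{MR^2}{\kappa\rho}\Big)^2\log2n
\]
sweeps in expectation. This includes one evaluation of $f$ per step.

By Wald's identity, the expected cost until a walk from that point is accepted is at most $16W(\rho)$. For $\rho>\eps$ we have $W(\rho)\le(\eps/\rho)W(\eps)$. Each acceptance multiplies $\rho$ by at most $1-\kappa/80$. So the sum of $\eps/\rho$ over the distinct values $\rho>\eps$ that occur is at most $80/\kappa$. This proves the bound.

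Now let $\eps=0$ and suppose that the method does not stop. Then $f(x_k)\to0$ almost surely, so $Z=C\cap f^{-1}(0)$ is nonempty. It is a compact analytic subset of the interior of $C$, and is therefore finite. Take arbitrarily small disjoint open balls around its points. For large $k$ they cover $\{x\in C:\|f(x)\|\le2\|f(x_k)\|\}$. By \eqref{level}, a polygonal path in this set joins $x_k$ to $x_{k+1}$. The sequence therefore eventually stays in one ball, and it converges to a point of $Z$.
\end{proof}

\begin{coroll}
Let $f_1,\dots,f_n$ be nonconstant polynomials on $\CC^n$ whose leading homogeneous parts have no common zero except the origin. Let $x_0$ be any point with $f(x_0)\ne0$. If $C$ is a sufficiently large ball and $\kappa=1$, then the CSKM method converges almost surely from $x_0$ to a zero of $f$.
\end{coroll}

\begin{proof}
On the unit sphere, the largest modulus of the leading parts is bounded away from zero. Hence $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, and Assumption~\ref{ass:1} holds for a large ball.
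\end{proof}

\section{The variants of the CSKM method}\label{sec:variants}

\subsection{The FCSKM method}

If $m<n$, the fibre of $f$ through $x_0$ reaches $\partial C$, so the inequality in Assumption~\ref{ass:1}(ii) cannot hold. The spare dimensions can instead be used to move along the constraints. Let
\[
C=\bigcap_{j=1}^{k_c}C_j,\qquad C_j=\{x:d_jx\in D_j\},
\]
where $d_j$ is a unit row vector and $D_j\subsetneq\CC$ is closed and convex. This includes all polytopes and polydiscs. The \emph{slack} of constraint $j$ at $x$ is $\operatorname{dist}(d_jx,\CC\setminus D_j)$.

\begin{assumption}\label{ass:2}
Assumption~\ref{ass:1}(i) holds and $m\le n$. There are $r>0$ and $\kappa\in(0,1]$ such that all slacks at $x_0$ are at least $r$, and $\|f(x)\|\ge(1+\kappa)\|f(x_0)\|$ at every $x\in C$ where more than $n-m$ slacks are at most $r$.
\end{assumption}

For example, $f(x)=x_1x_2-1$ on the bidisc of radius $3$ satisfies this assumption from the origin, with $r=\kappa=1$.

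Put $\lambda=8\|f(x_0)\|/r$ and take $\beta\le m$. The \emph{frozen-constraint CSKM (FCSKM) method} is Algorithm~\ref{alg:main} with three changes.
\begin{itemize}
\item[(1)] The step length is $h=\min\{R/10,\,2\delta/M,\,r/4\}$.
\item[(2)] After each step, every constraint with slack at most $3r/4$ becomes \emph{frozen}. It stays frozen unless the walk in which this happened is rejected.
\item[(3)] Each frozen constraint adds the row $\lambda[d_j,0]$ to $A$ and the component $\lambda d_j(x-x^{(j)})$ to $e$. Here $x^{(j)}$ is the point where it was frozen if that happened in the current walk, and $x^{(j)}=x_k$ otherwise.
\end{itemize}

\subsubsection{Convergence analysis of the FCSKM method}

\begin{thm}\label{thm:frozen}
Let Assumption~\ref{ass:2} hold and let $0<\eps<\|f(x_0)\|$. Then the FCSKM method stops almost surely at a point $x_k\in C$ with $\|f(x_k)\|\le\eps$. Apart from evaluating the slacks once per step of a walk, it uses in expectation at most
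\[
c\,\beta\kappa^{-1}\Big(\frac{(L+\lambda)R}{\kappa\eps}\Big)^2\Big(\frac Rr+\frac{MR^2}{\kappa\eps}\Big)^2\log2n
\]
sweeps. This bound does not depend on $k_c$.
\end{thm}

\begin{proof}
We show by induction that every disc lies in the interior of $C$ and that $A$ has at most $n$ rows.

An unfrozen constraint has slack above $3r/4$ at the centre of the disc, and hence above $r/2$ on the disc. A frozen constraint had slack in $(r/2,3r/4]$ when it was frozen. Since then, $d_jx$ has changed by at most $2\theta/\lambda$ in each accepted walk, and likewise in the current walk including the current disc. Each accepted walk lowers the residual by at least its $\theta$, so these values of $\theta$ sum to at most $\|f(x_0)\|$. The total change is thus at most $r/4$, and the slack lies in $[r/4,r]$.

The disc therefore lies in the interior of $C$, and \eqref{increment} and \eqref{level} hold on it. By \eqref{level} and Assumption~\ref{ass:2}, at most $n-m$ constraints are frozen after the step. This completes the induction.

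New components of $e$ enter with the value zero. So $e_t$ is still a martingale with increments bounded by $2h\delta$, and the rest of the proof of Lemma~\ref{lem:walk} applies. The set $C$ contains the ball of radius $r$ about $x_0$, so $r\le R$ and $\delta\le\|b\|\le\lambda$. Apply Lemma~\ref{lem:dir} with $\Lambda=L+\lambda$, and sum the costs as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The ACSKM method}

The \emph{accelerated CSKM (ACSKM) method} is Algorithm~\ref{alg:main} with the directions supplied by Algorithm~\ref{alg:cheb}. The product $A^*Av=\sum_i(a_iv)a_i^*$ is a weighted sum of all the Kaczmarz corrections. It can be formed in one sweep with $O(n)$ storage, or from two Jacobian-vector products.

\begin{algorithm}[ht]
\caption{The accelerated direction}\label{alg:cheb}
\begin{algorithmic}[1]
\Require $A$, $\delta$, and $\Lambda=2L$
\State Set $\alpha=\delta^2/(2\Lambda^2)$, and let $B$ denote the operator $(1+\alpha)I-A^*A/\Lambda^2$
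\State Draw $v_0$ uniformly from the unit sphere, and set $v_1=Bv_0$ and $j=1$
\While{$\|Av_j\|>\delta\|v_j\|$}
\State Set $v_{j+1}=2Bv_j-v_{j-1}$ and $j=j+1$
\EndWhile
\State \Return $v_j/\|v_j\|$
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence analysis of the ACSKM method}

\begin{definition}
A \emph{query} is a triple $(x,v,v')$ of vectors. Its answer consists of the exact values $f(x)$, $f'(x)v$ and $f'(x)^*v'$. A \emph{first-order method} chooses each query, and finally an output $\hat x\in C$, as a measurable function of the earlier answers and a random seed. Its memory and computation are unrestricted.
\end{definition}

\begin{thm}\label{thm:acc}
Let Assumption~\ref{ass:1} hold and let $0<\eps<\|f(x_0)\|$. Then the ACSKM method stops almost surely at a point $x_k\in C$ with $\|f(x_k)\|\le\eps$. The expected number of queries, and of sweeps, is at most
\[
c\,\kappa^{-1}PQ^2\log(2nP).
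\]
\end{thm}

\begin{proof}
We have $v_j=T_j(B)v_0$, where $T_j$ is the Chebyshev polynomial. On the eigenspaces of $A^*A$ with eigenvalues above $\delta^2/2$, the spectrum of $B$ lies in $[0,1]$. The component of $v_j$ in their sum therefore has norm at most $1$, and
\[
\|Av_j\|^2\le\tfrac12\delta^2\|v_j\|^2+\Lambda^2.
\]
So Algorithm~\ref{alg:cheb} stops at the latest when $\|v_j\|\ge\sqrt2\Lambda/\delta$. For a unit null vector $u$ of $A$,
\[
\|v_j\|\ge T_j(1+\alpha)|u^*v_0|\ge\tfrac12(1+\delta/\Lambda)^j|u^*v_0|.
\]
By \eqref{overlap} and $\delta\le\Lambda$, a direction costs at most $c(\Lambda/\delta)\log(2n\Lambda/\delta)$ queries in expectation. Lemma~\ref{lem:walk} applies to these directions, and we sum the costs as in Theorem~\ref{thm:main}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of the ACSKM method}

The factor $P$ in Theorem~\ref{thm:acc} is the cost of one direction, and $Q^2$ is the length of a walk. We show that their product is unavoidable. The hard system is a chain of about $Q^2$ squarings, separated by linear delay lines of length about $P$.

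Holomorphic maps have no flat regions in which to conceal the unexplored part of a chain. We conceal the delay lines with random unitary matrices, and the nonlinear terms with a small Gaussian polynomial. The following lemma, proved in the Appendix, handles the delay lines.

\begin{lem}\label{lem:hide}
Let $U_1,\dots,U_J$ be independent Haar unitary $N\times N$ matrices. Fix a unit vector $u_0$ and put $u_k=U_ku_{k-1}$. A randomized observer receives information of two kinds, on a schedule fixed in advance:
\begin{itemize}
\item[(a)] a product $U_kw$ or $U_k^*w$ for a vector $w$ of its choice, at most $d<N$ times for each $k$;
\item[(b)] the whole of the first unpublished matrix, which is then called \emph{published}.
\end{itemize}
Suppose that no product with $U_k$ is given while $U_k$ is the first unpublished matrix. Then, at any time when $U_k$ is unpublished, every subspace $S$ of dimension at most $d$ chosen by the observer satisfies
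\[
\big(E\|P_Su_k\|^4\big)^{1/4}\le k\eta,\qquad\text{where }\eta=\sqrt{\frac{d+1}{N-d}}.
\]
\end{lem}

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $c_0\eps\le MR^2\le LR$. Then there is $n\le(LR/\eps)^{49}$ such that, for every first-order method making at most
\[
c_1\,\frac{LM^2R^5}{\eps^3}
\]
queries, there is a polynomial map $f:\CC^n\to\CC^n$ of degree at most $3$ for which
\begin{itemize}
\item[(i)] Assumption~\ref{ass:1} holds with $x_0=0$, $\kappa=1$ and $C=\{x:\|x\|\le R/2\}$;
\item[(ii)] the output satisfies $\|f(\hat x)\|\le\eps$ with probability at most $1/10$.
\end{itemize}
\end{thm}

\begin{proof}
Rescale $x$ and $f$ so that $C$ is the unit ball and $\eps=1$. The two Lipschitz constants become $\bar L=LR/(2\eps)$ and $\bar M=MR^2/(4\eps)$, with $\bar L\ge\bar M\ge c_0/4$.

\medskip\noindent\emph{Step 1: the random system.}
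Let $\ell,T,N$ be positive integers, and put $J=3\ell T$ and $n=1+JN$. Write $x=(z_0,w)$ with $z_0\in\CC$ and $w=(w_1,\dots,w_J)$, where each \emph{layer} $w_k$ lies in $\CC^N$. Divide the layers into $T$ consecutive \emph{blocks} of length $3\ell$.

Take $U_k$ and $u_k$ as in Lemma~\ref{lem:hide}, and regard $u_k$ as a vector in layer $k$. Define
\[
(\Delta w)_k=\begin{cases}w_k,&\text{if $k$ is the first layer of a block},\\ w_k-U_kw_{k-1},&\text{otherwise}.\end{cases}
\]
The operator $I-\Delta$ has norm at most $1$ and its $3\ell$th power is zero. Hence $\|\Delta\|\le2$ and $\|\Delta^{-1}\|\le3\ell$.

Let $g_j$ be $\ell^{-1/2}$ times the sum of the $u_k$ over the first $\ell$ layers of block $j$. Define $p_j$ in the same way from the last $\ell$ layers of block $j$. These vectors are orthonormal. In each of the last $\ell$ layers $k$ of block $j$, the vector $\Delta^{-1}g_j$ equals $\ell^{1/2}u_k$. Thus
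\begin{equation}\label{gain}
p_j^*\Delta^{-1}g_j=\ell,\qquad p_i^*\Delta^{-1}g_j=0\quad(i\ne j).
\end{equation}
Put $z_j=p_j^*w$ for $1\le j\le T$, and $\mu=60000\sqrt T$. Define $F=(F_0,F_1):\CC^n\to\CC\times\CC^{JN}$ by
\[
F_0(x)=2-2(16z_T)^3,\qquad F_1(x)=300\,\ell\,\Delta w-\mu\sum_{j=1}^Tz_{j-1}^2\,g_j.
\]

Let $G_2$ and $G_3$ be tensors of orders $3$ and $4$ on $\CC^n$ with independent standard complex Gaussian entries, independent of the $U_k$. With probability at least $0.99$, their norms as multilinear forms are at most $c_2\sqrt n$, for an absolute constant $c_2$. Indeed, each norm is at most twice the maximum over arguments from a $1/8$-net of the sphere. There is such a net with at most $17^{2n}$ points, and a union bound applies. Call this event $\mathcal E$, and set
\[
f(x)=F(x)+\nu G_2(x,x)+\nu G_3(x,x,x),\qquad\nu=\frac1{4c_2\sqrt n}.
\]

\medskip\noindent\emph{Step 2: on $\mathcal E$, the system satisfies Assumption~\ref{ass:1}.}
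On $C$ we have $\|f-F\|\le1/2$. The functionals $z_0,\dots,z_T$ are orthonormal, and so are the $g_j$. Hence, for an absolute constant $c_3\ge1$, we have $\|f'\|\le c_3(\ell+\sqrt T)$ on $C$, and $f'$ is $c_3\sqrt T$-Lipschitz there. Choose
\[
\ell=\big\lfloor\bar L/(2c_3)\big\rfloor,\qquad T=\big\lfloor\bar M^2/(2c_3)^2\big\rfloor.
\]
These are positive when $c_0$ is large, and part (i) of the assumption holds.

Since $\|f(0)\|=2$, part (ii) follows if $\|F\|>5$ on the unit sphere. Suppose instead that $\|x\|=1$ and $\|F(x)\|\le5$. Put $\phi=200\sqrt T\,(z_0^2,\dots,z_{T-1}^2)\in\CC^T$. Then
\[
w=\frac1\ell\,\Delta^{-1}\Big(\sum_{j=1}^T\phi_jg_j+\frac{F_1(x)}{300}\Big).
\]
By \eqref{gain} and $\|\Delta^{-1}\|\le3\ell$,
\begin{equation}\label{chain}
\|(z_1,\dots,z_T)-\phi\|\le0.05,\qquad\|w\|\le3\|\phi\|+0.05.
\end{equation}
The first inequality gives $\|\phi\|\le2$. By the Cauchy--Schwarz inequality,
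\[
\sum_{j=0}^{T-1}|z_j|^2\le\frac{\|\phi\|}{200}\le0.01.
\]
Also, $|F_0(x)|\le5$ gives $|z_T|\le0.1$. Returning to \eqref{chain}, we find $\|\phi\|\le0.2$ and $\|w\|\le0.65$. Since $|z_0|\le0.1$, this contradicts $\|x\|=1$.

If $x\in C$ and $\|f(x)\|\le1$, then $|F_0(x)|\le3/2$, so $|16z_T|^3\ge1/4$. On $\mathcal E$, a successful output must therefore satisfy
\begin{equation}\label{target}
|p_T^*\hat x|\ge1/32.
\end{equation}
Here and below, vectors in the layers are regarded as vectors of $\CC^n$. It remains to show that \eqref{target} is unlikely after $q=\ell T$ queries.

\medskip\noindent\emph{Step 3: a more generous oracle.}
Let $p_0$ be the unit vector of the coordinate $z_0$. The quadratic and cubic terms of $f$ are described by one element $Y$ of the Hilbert space
\[
\mathcal T=\operatorname{Hom}\big((\CC^n)^{\otimes2},\CC^n\big)\oplus\operatorname{Hom}\big((\CC^n)^{\otimes3},\CC^n\big),
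\]
with the Hilbert--Schmidt norm. Namely, $Y=Y_0+\dots+Y_T+\nu(G_2,G_3)$, where
\[
Y_j=-\mu\,g_{j+1}(p_j\otimes p_j)^*\quad(j<T),\qquad Y_T=-2\cdot16^3\,p_0(p_T\otimes p_T\otimes p_T)^*.
\]
Each $Y_j$ has norm at most $\mu$.

For a subspace $S\subset\CC^n$, let $\mathcal T(S)$ be the span of the product tensors with at most one factor outside $S$. If $x,v,v'\in S$, then the nonlinear part of the answer to $(x,v,v')$ is determined by $P_{\mathcal T(S)}Y$. Let $S_t$ be the span of the vectors in the first $t$ queries, with $S_0=\{0\}$. Let $\mathcal N_t$ be the orthogonal complement of $\mathcal T(S_{t-1})$ in $\mathcal T(S_t)$.

Choose integers $K_1<\dots<K_{q+1}$ of the form $3\ell(j-1)+i$, with $1\le j\le T$ and $\ell\le i\le2\ell$. There are $(\ell+1)T\ge q+1$ such numbers. At the start, publish $U_1,\dots,U_{K_1}$. Respond to query $t$ in three stages:
\begin{itemize}
\item[(1)] reveal $Z_t=P_{\mathcal N_t}Y$;
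\item[(2)] for each $k\ge K_t+2$, reveal the products with $U_k$ or $U_k^*$ that the query requires, of which there are at most three;
\item[(3)] publish $U_{K_t+1},\dots,U_{K_{t+1}}$, in this order.
\end{itemize}
This information determines the true answer, so the method can be run on it.

If $K_t$ lies in block $j$, then the matrices published before query $t$ determine $Y_0,\dots,Y_{j-1}$. Each of $Y_j,\dots,Y_T$ has three factors supported in the layers $k>K_t$. Let $H_t=Y_j+\dots+Y_T$ be this hidden part.

The subspace $\mathcal N_t$ is determined by the past and is orthogonal to the earlier ones. Therefore, given the seed, all the $U_k$ and $Z_1,\dots,Z_{t-1}$, the vector $Z_t$ is complex Gaussian on $\mathcal N_t$, with covariance $\nu^2I$ and mean $P_{\mathcal N_t}\sum_iY_i$.

\medskip\noindent\emph{Step 4: comparison with an experiment that omits the hidden part.}
Define a second experiment in the same way, but draw $Z_t$ with mean $P_{\mathcal N_t}(\sum_iY_i-H_t)$. Write $\tilde E$ for its expectation. In this experiment $Z_t$ is generated from known data and fresh randomness, so Lemma~\ref{lem:hide} applies with $d=3q$.

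Put $S_{q+1}=\operatorname{span}\{\hat x\}$, and for $t\le q+1$ let
\[
\omega_t=\sum_{k>K_t}\|P_{S_t}u_k\|.
\]
Replacing $S_t$ by its projection onto layer $k$ does not decrease $\|P_{S_t}u_k\|$. The lemma and Minkowski's inequality then give
\begin{equation}\label{omega}
\tilde E\omega_t^4\le J^8\eta^4.
\end{equation}

Split each factor of a hidden $Y_i$ along $S_t\oplus S_t^\perp$. The projection of $Y_i$ onto $\mathcal T(S_t)$ consists of at most five orthogonal terms, each with at most one factor in $S_t^\perp$. In each term, at least two of the three hidden factors are projected onto $S_t$, and each such projection has norm at most $\omega_t$. Hence
\[
\|P_{\mathcal N_t}H_t\|\le\sqrt5\,T\mu\,\omega_t^2.
\]

Consider the joint law of the seed, the $U_k$ and $Z_1,\dots,Z_q$. By the chain rule, the Kullback--Leibler divergence of its law in the second experiment from its law in the first is
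\[
\frac1{\nu^2}\sum_{t=1}^q\tilde E\|P_{\mathcal N_t}H_t\|^2
\le c\,(JN)\,q\,T^3J^8\Big(\frac qN\Big)^2\le\frac{cJ^{15}}N,
\]
provided $N\ge6q$. Take $N=c_4J^{15}$ with a large absolute integer $c_4$. By Pinsker's inequality, the two laws are then within $0.01$ in total variation.

In the second experiment, $|p_T^*\hat x|\le\omega_{q+1}$. By \eqref{omega} and Markov's inequality, \eqref{target} has probability at most $32^4J^8\eta^4\le0.01$ there. So it has probability at most $0.02$ in the true experiment. Conditionally on $\mathcal E$, the method succeeds with probability at most $0.02/0.99<1/10$. Some fixed $f$ in $\mathcal E$ therefore satisfies (ii).

Finally, $q=\ell T\ge c_1LM^2R^5/\eps^3$ for a small absolute $c_1$. Also $J\le(LR/\eps)^3$, so $n=1+c_4J^{16}\le(LR/\eps)^{49}$ when $c_0$ is large.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:lower} with $\kappa=1$, the quantity $PQ^2$ is of order $LM^2R^5/\eps^3$. By Markov's inequality, the ACSKM method succeeds with probability at least $1/2$ within twice its expected cost. In the dimension given by Theorem~\ref{thm:lower}, it is thus optimal in $L$, $M$, $R$ and $\eps$ up to a factor $O(\log(LR/\eps))$. The lower bound counts Jacobian-vector products. It does not bound the number of sweeps of a method that reads rows individually.
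\end{remark}

\subsection{Sharpness of the assumption}

\begin{thm}
Fix a rational $\kappa\in(0,1)$. Consider polynomial systems of degree at most $4$ that are promised to have a zero in $C$, with $L$, $M$ and $R$ polynomially bounded in $n$. Finding $x\in C$ with $\|f(x)\|\le1/4$ is NP-hard after any one of the following changes to Assumption~\ref{ass:1}:
\begin{itemize}
\item[(a)] the factor $1+\kappa$ is replaced by $1-\kappa$;
\item[(b)] $m=n$ is replaced by $m=n+1$;
\item[(c)] $\CC^n$ is replaced by $\mathbb R^n$.
\end{itemize}
\end{thm}

\begin{proof}
Given a 3-CNF formula in $u_1,\dots,u_k$, let $\psi$ be the polynomial of degree at most $3$ that counts its violated clauses. Put $p(u)=u_0+(1-u_0)\psi(u_1,\dots,u_k)$. On the vertices $\{0,1\}^{k+1}$, the polynomial $p$ takes nonnegative integer values. It vanishes exactly at the satisfying assignments with $u_0=0$, and $p(\mathbf1)=1$.

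Let $g(u)=\Gamma\,(u_i(1-u_i))_{i=0}^k$. Choose $\Gamma$ polynomially large, so that $\|g(u)\|\le2$ implies that $u$ is within $1/2$ of a vertex $\bar u$ with $|p(u)-p(\bar u)|\le\kappa^2/8$. In each case the constraints include $|u_i|\le2$ for all $i$.

For (a), take $f(u,y)=(g(u),\,y-p(u))$ with the further constraint $|y|\le1/2$, and start at $(\mathbf1,(1-\kappa)/2)$. The initial residual is $(1+\kappa)/2$. A boundary point with $\|f\|\le2$ has $|y|=1/2$, so its residual is at least $1/2-\kappa^2/8\ge(1-\kappa)(1+\kappa)/2$.

For (b), take $f(u)=(g(u),p(u))$ and start at $\mathbf1$. For (c), take $f(u,y)=(g(u),\,y^2+p(u))$ with $|y|\le2$, and start at $(\mathbf1,0)$. In both cases the initial residual is $1$ and the boundary residual is at least $2$.

In all three cases, a satisfiable formula gives a zero in $C$. Moreover, $x\in C$ and $\|f(x)\|\le1/4$ imply $p(\bar u)<1$, so rounding $u$ gives a satisfying assignment.
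\end{proof}

\section{Conclusions}\label{sec:end}

Sampling Kaczmarz-Motzkin projections, combined with steps of random phase, solve square holomorphic systems under a boundary condition on the residual alone. For given $L$, $M$, $R$, $\kappa$ and $\eps$, the number of sweeps grows only logarithmically with the dimension. Freezing constraints extends the result to underdetermined systems. The accelerated variant attains the optimal order $\eps^{-3}$ for first-order methods, up to one logarithm.

The solutions found are in general complex. We have not optimized the constants or tested the methods numerically. It remains open whether the logarithm in Theorem~\ref{thm:acc} is necessary, and whether quadratic systems admit an exponent smaller than $3$.

\appendix
\section{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
At a given time, let $V_k$ be the span of the vectors $w$ for which $U_kw$ has been revealed, together with the revealed vectors $U_k^*w$. The observer knows $V_k$ and the restriction of $U_k$ to it, and $\dim V_k\le d$.

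Given the observer's information, the unpublished matrices are independent, and each $U_k$ is uniform among the unitary matrices with the known restriction to $V_k$. This follows by induction over the schedule from the invariance of Haar measure. Each new piece of information concerns one matrix, and any vector it involves is fixed by the earlier information and the observer's own randomness.

We prove the estimate by induction on $k$, for all times at once. Let $U_k$ be unpublished, and condition also on $U_1,\dots,U_{k-1}$. Then
\[
u_k=U_kP_{V_k}u_{k-1}+a\xi,
\]
where $0\le a\le1$ and $\xi$ is uniform on the unit sphere of $W=(U_kV_k)^\perp$. The space $W$ has dimension $N'\ge N-d$. The subspace $S'=P_WS$ has dimension $d'\le d$, and $\|P_S\xi\|\le\|P_{S'}\xi\|$. The conditional fourth moment of $\|P_{S'}\xi\|$ is
\[
\frac{d'(d'+1)}{N'(N'+1)}\le\eta^4.
\]
Minkowski's inequality gives
\[
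\big(E\|P_Su_k\|^4\big)^{1/4}\le\big(E\|P_{V_k}u_{k-1}\|^4\big)^{1/4}+\eta.
\]

It remains to bound the first term on the right by $(k-1)\eta$. If $k=1$, no product with $U_1$ has been given, so $V_1=\{0\}$. If $U_{k-1}$ is unpublished, apply the induction hypothesis to the subspace $V_k$ at the present time. If $U_{k-1}$ is published, no product with $U_k$ has been given since that publication. The present $V_k$ was therefore known just before it, and we apply the induction hypothesis at that earlier time.
\end{proof}

\end{document}
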